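\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,paralist}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tH}{\tilde{\mathbf{H}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Xnew}{\mathbf{X}_{\mathrm{new}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

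\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Asymptotic unbiasedness and consistency of updated ridge regression by an elementary argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Updated ridge regression fits each of a sequence of data sets while shrinking towards the preceding estimate. Van Wieringen and Binder (2020) state that this estimator is asymptotically unbiased and consistent, and appeal to Markov chain theory. As printed, these statements are false, already for one covariate. We prove corrected versions, each in about ten lines and from first principles. The correction replaces the common null space of the designs by the space of directions whose total information, weighted by the inverse penalties, is finite. This change is shown to be unavoidable. The bias converges to a point of that space under a regularity condition on the designs, which cannot simply be omitted, and also for i.i.d.\ designs. For arbitrary designs and diverging penalties, one matrix inequality shows that consistency is equivalent to asymptotic unbiasedness. The argument for the bias extends to logistic regression under additional assumptions.
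\end{abstract}

\section{Introduction}
A regression model can be kept up to date at little cost by fitting each new batch of data under a ridge penalty centered at the current estimate. In optimization this is the stochastic proximal point method \citep{Asi2019,Toulis2021}, and in machine learning it is a form of regularized continual learning \citep{Lev2025,Karpel2026}. That work mostly concerns randomly drawn batches. \cite{WB2020}, henceforth WB, proposed the scheme for transfer learning and allow any sequence of design matrices, of any rank. Their main result, Theorems 1 to 3 of the cited preprint, is that the updated linear regression estimator is asymptotically unbiased and consistent.

This result cannot be proved as printed, for two separate reasons. Penalties that grow quickly freeze the estimator before it has lost its initial bias. Designs that rotate slowly can carry the bias along for ever. Both phenomena occur within the hypotheses of WB (Examples \ref{ex:freeze} and \ref{ex:rotate}).

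Here the result is corrected and given a short proof. Freezing is excluded by a condition that is shown to be necessary. Rotation is excluded by a condition that holds, for instance, whenever the covariates take finitely many values. The bias is then handled by following its distance to one well-chosen point, and the variance by comparing it with a multiple of the identity. No stationary distribution, moment formula or probabilistic limit theorem is used for the linear model, and the assumption of WB that ties the penalties to the singular values of the designs is dropped. The logistic model, the choice of the penalties and the relation to earlier arguments are discussed afterwards. All proofs are in the Supplementary Material at the end.

\section{Methods}
\subsection{Model and penalty structure}
The setting is that of WB:
\begin{compactitem}
\item[\underline{\textit{A1.linear}}] For $t=1,2,\ldots$ one observes $\bY_t = \bX_t\bbeta+\eps_t$, with independent errors $\eps_t \sim N(\zero,\sigma^2\bI)$. The $(n_t\times p)$ designs $\bX_t$, the penalties $\lambda_t>0$ and the initial target $\hb_0=\bbeta_0$ are nonrandom, and
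\[
\hb_t = (\bX_t^\top\bX_t+\lambda_t\bI)^{-1}(\bX_t^\top\bY_t+\lambda_t\hb_{t-1}).
\]
\end{compactitem}
Throughout, $\|\cdot\|$ is the Euclidean norm and $\preceq$ the positive semidefinite order. Put
\[
\bH_t=\lambda_t^{-1}\bX_t^\top\bX_t, \qquad \bA_t=(\bI+\bH_t)^{-1}, \qquad \bP_t=\bA_t\cdots\bA_1 .
\]
The error $\be_t=\hb_t-\bbeta$ and the bias $\bb_t=\E(\be_t)$ obey
\begin{equation}\label{eq:rec}
\be_t=\bA_t(\be_{t-1}+\lambda_t^{-1}\bX_t^\top\eps_t), \qquad \bb_{t-1}=\bb_t+\bH_t\bb_t .
\end{equation}
Thus $\bb_t=\bP_t(\bbeta_0-\bbeta)$, with $\bP_t$ invertible. Expanding a square gives, for every $\ba\in\mathbb{R}^p$,
\begin{equation}\label{eq:id}
\|\bb_{t-1}-\ba\|^2-\|\bb_t-\ba\|^2 = \|\bb_{t-1}-\bb_t\|^2+2(\bb_t-\ba)^\top\bH_t\bb_t .
\end{equation}

Two subspaces play a role. The spaces $\cap_{t\ge T}\,\mathrm{null}(\bX_t)$ increase with $T$, so for large $T$ they all equal one space $\cN_0$. It is contained in
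\[
\cN=\Big\{\bv\in\mathbb{R}^p : \sum\nolimits_{t=1}^\infty \lambda_t^{-1}\|\bX_t\bv\|^2<\infty\Big\}.
\]
The terms of this series are $\bv^\top\bH_t\bv$.

\subsection{Updating the linear regression model}
Under \textit{A1.linear}, Theorems 1 to 3 of WB claim the following for every $\bbeta_0$.
\begin{compactitem}
\item[(U)] The bias $\bb_t$ converges to a point of $\cN_0$.
\item[(P)] The bias $\Xnew\bb_t$ of the predictor at any new design $\Xnew$ tends to zero.
\item[(C)] Estimator and predictor are consistent if $\cN_0=\{\zero\}$, $\lambda_t\to\infty$ and eventually $\lambda_t>2d_1(\bX_t)^2$, where $d_1$ is the largest singular value.
\end{compactitem}
In (C) an `empty' intersection of null spaces is read as $\{\zero\}$, and `$\lambda_t^{-1}\gg\lambda_t^{-2}$' as $\lambda_t\to\infty$. A large constant penalty $\lambda$ would not do, since for $\bX_t=1$ the variance then tends to $\sigma^2/(1+2\lambda)$. All three claims fail.

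\begin{example}\label{ex:freeze}
Let $p=n_t=1$, $\bX_t=\Xnew=1$ and $\lambda_t=t(t+2)$. Every hypothesis of (U), (P) and (C) holds, with $\cN_0=\{0\}$. Yet
\[
b_t=b_0\prod_{\tau=1}^t\frac{\tau(\tau+2)}{(\tau+1)^2}=b_0\,\frac{t+2}{2(t+1)}\longrightarrow \frac{b_0}{2}.
\]
The error is symmetric about $b_t$, so $P(|e_t|\ge|b_0|/2)\ge\tfrac12$ for all $t$. If $\beta_0\ne\beta$, the estimator is neither asymptotically unbiased nor consistent.
\end{example}

The remedy is to put $\cN$ in the place of $\cN_0$. It works under the following assumption, which does not involve the penalties:
\begin{compactitem}
\item[\underline{\textit{A2.design}}] For each $\bv\in\mathbb{R}^p$ there is a $C_{\bv}>0$ such that $\|\bX_t^\top\bX_t\bv\|\le C_{\bv}\|\bX_t\bv\|^2$ for all $t$.
\end{compactitem}
No uniformity in $\bv$ is required. The assumption holds whenever the $\bX_t^\top\bX_t$ are nonnegative combinations of finitely many fixed positive semidefinite matrices $\bG_j$. Indeed, $\bv^\top\bG_j\bv=0$ implies $\bG_j\bv=\zero$, so one constant gives $\|\bG_j\bv\|\le C_{\bv}\bv^\top\bG_j\bv$ for all $j$, and the triangle inequality does the rest. This covers
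\begin{compactitem}
\item covariates with finitely many possible values, such as factors or bounded measurements of fixed precision (take the matrices $\bx\bx^\top$ for the possible rows $\bx^\top$),
\item any finite list of designs, used in any order, and
\item designs with commuting $\bX_t^\top\bX_t$, such as orthogonal ones (use a common eigenbasis).
\end{compactitem}
Ranks and sample sizes are unrestricted in these cases. The assumption also holds for designs of full column rank with condition numbers at most $\kappa$, with $C_{\bv}=\kappa^2/\|\bv\|$ for $\bv\neq\zero$.

\begin{theorem}[Asymptotic unbiasedness of estimator and predictor]\label{thm:bias}
Assume \textit{A1.linear} and \textit{A2.design}. Then $\E(\hb_t)\to\bbeta+\bu$ for some $\bu\in\cN$. Hence the estimator is asymptotically unbiased if $\cN=\{\zero\}$, and the predictor $\Xnew\hb_t$ is so if $\cN\subseteq\mathrm{null}(\Xnew)$.
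\end{theorem}

\noindent
Randomly drawn designs, like those in the simulations of WB, need neither \textit{A2.design} nor a moment condition.

\begin{theorem}[Asymptotic unbiasedness for random designs]\label{thm:iid}
Let the $\bX_t$ be independent and identically distributed, and let \textit{A1.linear} hold conditionally on them, with fixed penalties such that $\sum_t\lambda_t^{-1}=\infty$. Then, for almost every sequence of designs and every $\bbeta_0$, the conclusion of Theorem \ref{thm:bias} holds with $\bu\in\cN_0$.
\end{theorem}

\noindent
The step from unbiasedness to consistency requires nothing of the designs.

\begin{theorem}[Consistency of estimator and predictor]\label{thm:cons}
Assume \textit{A1.linear} and $\lambda_t\to\infty$. The following are equivalent:
\begin{compactitem}
\item[(i)] $\E(\hb_t)\to\bbeta$ for every $\bbeta_0$;
\item[(ii)] $\E\|\hb_t-\bbeta\|^2\to0$ for every $\bbeta_0$;
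\item[(iii)] $\hb_t$, and hence every predictor $\Xnew\hb_t$, is consistent for every $\bbeta_0$.
\end{compactitem}
In particular, all three hold in the setting of Theorem \ref{thm:bias} if $\cN=\{\zero\}$, and in that of Theorem \ref{thm:iid} if $\cN_0=\{\zero\}$.
\end{theorem}

\noindent
The conditions on $\cN$ cannot be weakened, whatever the designs.

\begin{theorem}[Necessity of the correction]\label{thm:nec}
Assume \textit{A1.linear}. If (U) holds for every $\bbeta_0$, then $\cN=\cN_0$. If $\Xnew\hb_t$ is asymptotically unbiased for every $\bbeta_0$, then $\cN\subseteq\mathrm{null}(\Xnew)$. If $\hb_t$ is consistent for every $\bbeta_0$, then $\cN=\{\zero\}$.
\end{theorem}

Under \textit{A2.design}, Theorems \ref{thm:bias} and \ref{thm:cons} therefore prove (U), (P) and (C) for exactly those designs and penalties for which these claims are true. The condition of Theorem \ref{thm:iid} is sharp too: if $\sum_t\lambda_t^{-1}<\infty$ and the designs have finite second moments, then $\cN=\mathbb{R}^p$ almost surely.

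Assumption \textit{A2.design} is not necessary, but it cannot be deleted from Theorem \ref{thm:bias}. Failures of the following kind are known for the stochastic gradient algorithm \citep{Chen1986}.

\begin{example}\label{ex:rotate}
Let $p=2$ and $n_t=1$. Prescribe the spiral $\bb_t=(1+t^{-1/2})(\cos\log t,\,\sin\log t)^\top$ and put $\bg_t=\bb_{t-1}-\bb_t$. The component of $\bg_t$ in the direction of $\bb_t$ is $\tfrac12t^{-3/2}+O(t^{-2})$, and the perpendicular component has length asymptotic to $t^{-1}$. Define
\[
\bX_t=\bg_t^\top/\|\bg_t\|, \qquad \lambda_t=\bg_t^\top\bb_t/\|\bg_t\|^2\sim\tfrac12t^{1/2}.
\]
Start the updating at a time $t_0$ beyond which $\lambda_t>2$, with target $\bbeta+\bb_{t_0}$. As $\bH_t\bb_t=\bg_t$, the spiral is the bias, and it has no limit. On the other hand, $\bv=(\cos\varphi,\sin\varphi)^\top$ gives $\|\bX_t\bv\|^2=\sin^2(\log t-\varphi)+o(1)$. This exceeds $\tfrac13$ on intervals $m\le t\le2m$ with $m$ arbitrarily large. Hence $\cN=\{\zero\}$, and the hypotheses of (C) hold as well.
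\end{example}

\subsection{Updating the logistic regression model}
Let $\mu(x)=1/(1+e^{-x})$ act elementwise. For a binary response WB define $\hb_t$ as the unique root of
\begin{equation}\label{eq:logit}
\bX_t^\top[\bY_t-\mu(\bX_t\hb_t)]=\lambda_t(\hb_t-\hb_{t-1}).
\end{equation}
Their Theorems 4 to 6 repeat (U), (P) and (C) for this estimator. The designs and penalties of Example \ref{ex:freeze} refute these too. There (\ref{eq:logit}) gives $|\hat\beta_t-\beta_0|\le\sum_\tau\lambda_\tau^{-1}=\tfrac34$, so an estimator started at $\beta+1$ never comes near $\beta$. The proof of Theorem \ref{thm:bias} yields a corrected version under the following assumption:
\begin{compactitem}
\item[\underline{\textit{A3.logistic}}] All responses are independent and binary, with $\E(\bY_t)=\mu(\bX_t\bbeta)$. Designs, penalties and initial target are nonrandom. The rows of the designs belong to a finite set, and $\sum_t n_t\lambda_t^{-2}<\infty$.
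\end{compactitem}

\begin{theorem}[Asymptotic unbiasedness and consistency of the logistic estimator]\label{thm:logit}
Assume \textit{A3.logistic}. Then $\hb_t-\bbeta$ converges, almost surely and in mean, to a random element of $\cN$. If $\cN=\{\zero\}$, the estimator and its linear predictors are asymptotically unbiased and strongly consistent.
\end{theorem}

\subsection{Choice of the tuning parameter}
The conditions for the linear model are easy to meet. For i.i.d.\ designs with $\cN_0=\{\zero\}$, the choice $\lambda_t=t^\alpha$ gives consistency for every $0<\alpha\le1$.

Suppose next that the rows of the designs belong to a finite set. For fixed $\bv$ the nonzero values of $\|\bX_t\bv\|^2$ are then at least some $c_{\bv}>0$. Bounded penalties thus give $\cN=\cN_0$, and (U) holds as printed. If $\cN_0=\{\zero\}$, the studies can be cut into consecutive rounds, each ending as soon as its stacked design has rank $p$. Take $\lambda_t=k$ throughout round $k$. For $\bv\ne\zero$ this round adds at least $c_{\bv}/k$ to the series that defines $\cN$. Hence $\cN=\{\zero\}$ and the estimator is consistent, however rarely some directions are observed.

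Penalties that depend on the responses, such as cross-validated ones, are not covered by these results.

\section{Comparisons}
The proofs are compared with the route of WB and with two bodies of work from which they borrow.

\subsection{Markov chains}
WB regard $\{\hb_t\}$ as a time-homogeneous Markov chain on $\mathbb{R}^p$ and base their argument on its stationary distribution. The transition at time $t$, however, depends on $\bX_t^\top\bX_t$ and $\lambda_t$. The chain is in general not homogeneous when these vary, and (C) requires $\lambda_t$ to vary. The present proofs use only (\ref{eq:rec}), (\ref{eq:id}) and the Bolzano--Weierstrass theorem. Normality serves only to deduce unbiasedness from consistency.

\subsection{Products of contractions}
Identity (\ref{eq:id}) is standard for proximal steps \citep[cf.][]{Rock1976}. The closest precedent of Theorem \ref{thm:bias} is due to \cite{Aharoni1989}, who prove convergence of iterated convex combinations of projections onto finitely many convex sets, with varying weights. \cite{Elsner1990} treat products drawn from a finite set of paracontracting matrices. The idea of trapping the iterates near a limit point comes from this literature, as do divergence conditions on the weights. The $\bA_t$ are neither given as such combinations nor finite in number. What is added here is \textit{A2.design}, together with the observation that the distance to \emph{half} the limit point is eventually monotone. One inequality then gives both the convergence and the location of the limit.

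System identification offers other criteria, obtained by cutting time into blocks and estimating the norm of the product over each block \citep[see][]{Yao2025}. They take longer to derive, but reach some designs that violate \textit{A2.design}. The proof of Theorem \ref{thm:iid} is the usual contraction in expectation, as in \cite{Strohmer2009}, and no novelty is claimed for it.

\subsection{Stochastic approximation}
For the stochastic gradient algorithm with a specific gain, \cite{Chen1985} showed that, under a condition on the noise, strong consistency is equivalent to the vanishing of the noise-free product. Theorem \ref{thm:cons} is a mean square counterpart for any diverging penalties. Bounding a covariance by a multiple of the identity is familiar from least squares stochastic gradient descent \citep[e.g.][]{Jain2017}. Here this bound removes the need for a contraction rate and for square-summable step sizes. The treatment of the noise in Theorem \ref{thm:logit} is in the spirit of \cite{Robbins1971}.

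\section{Conclusion}
The asymptotic unbiasedness and consistency of updated ridge regression do not hold in the generality stated by WB. After a necessary change of the null space condition they follow from two short computations, for regular and for i.i.d.\ designs. For all other designs and diverging penalties, consistency has been reduced to $\bP_t\to\zero$, but no explicit criterion for the latter is given. For the logistic model we have not settled whether the summability in \textit{A3.logistic} can be relaxed to $\lambda_t\to\infty$.

\section*{Supplementary Material: proofs}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
With $\ba=\zero$, identity (\ref{eq:id}) gives $\|\bb_{t-1}-\bb_t\|^2\le\|\bb_{t-1}\|^2-\|\bb_t\|^2$. So $\{\bb_t\}$ has a limit point $\bu$, and $\|\bb_t\|\downarrow\|\bu\|$. Put $\bw_t=\bb_t-\bu$ and
\[
L_t=\|\bb_t-\tfrac12\bu\|^2-\|\tfrac12\bu\|^2=\tfrac12\big(\|\bw_t\|^2+\|\bb_t\|^2-\|\bu\|^2\big).
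\]
Then $L_t\ge0$, $\liminf L_t=0$, and $\|\bw_t\|^2\le2\|\bw_{t-1}\|^2+2\|\bb_{t-1}-\bb_t\|^2\le4L_{t-1}$. By \textit{A2.design}, $\|\bH_t\bu\|\le C\,\bu^\top\bH_t\bu$ with $C=C_{\bu}$. Identity (\ref{eq:id}) with $\ba=\tfrac12\bu$ now gives
\begin{equation}\label{eq:key}
L_{t-1}-L_t\ge(\bu+2\bw_t)^\top\bH_t(\bu+\bw_t)\ge\bu^\top\bH_t\bu+3\bw_t^\top\bH_t\bu\ge(1-3C\|\bw_t\|)\,\bu^\top\bH_t\bu .
\end{equation}
Whenever $L_{t-1}\le(12C)^{-2}$ we have $\|\bw_t\|\le(6C)^{-1}$, and thus $L_{t-1}-L_t\ge\tfrac12\bu^\top\bH_t\bu\ge0$. Choose $s$ with $L_s\le(12C)^{-2}$. By induction the last inequality holds for all $t>s$. Hence $L_t\downarrow0$, so $\bb_t\to\bu$. Summing gives $\sum_{t>s}\bu^\top\bH_t\bu\le2L_s$, so $\bu\in\cN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
In this proof $\bb_t=\bP_t\bb_0$ is random and $\E$ averages over the designs. Put $\bG_t=\bX_t^\top\bX_t$ and $\bK=\E[\bG_1(\bI+\bG_1)^{-1}]$. Almost surely every $\bX_t$ vanishes on $\mathrm{null}(\bK)$. Then $\mathrm{null}(\bK)\subseteq\cN_0$, and every $\bA_t$ fixes $\mathrm{null}(\bK)$ pointwise and preserves its orthogonal complement. By linearity it suffices to show that $\bb_t\to\zero$ almost surely for each $\bb_0$ in a basis of that complement.

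Let $\delta$ be the least positive eigenvalue of $\bK$ and $m_t=\min(1,\lambda_t^{-1})$. Then
\[
\bI-\bA_t^2\succeq\bI-\bA_t=\bG_t(\lambda_t\bI+\bG_t)^{-1}\succeq m_t\,\bG_t(\bI+\bG_t)^{-1}.
\]
As $\bG_t$ is independent of $\bb_{t-1}$, it follows that $\E\|\bb_t\|^2\le(1-\delta m_t)\,\E\|\bb_{t-1}\|^2$. Since $\sum_tm_t=\infty$, we get $\E\|\bb_t\|^2\to0$. The sequence $\|\bb_t\|$ is nonincreasing, so it tends to zero almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Assume (i), which says that $\bP_t\to\zero$. By (\ref{eq:rec}) the matrix $\bM_t=\E(\be_t\be_t^\top)$ satisfies
\[
\bM_t=\bA_t(\bM_{t-1}+\sigma^2\lambda_t^{-1}\bH_t)\bA_t .
\]
Fix $c>0$ and choose $s$ such that $\sigma^2\lambda_t^{-1}\le2c$ for $t>s$. For these $t$ we have $c\bI+\sigma^2\lambda_t^{-1}\bH_t\preceq c(\bI+\bH_t)^2=c\bA_t^{-2}$, and therefore
\[
\bM_t-c\bI\preceq\bA_t(\bM_{t-1}-c\bI)\bA_t .
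\]
Iteration gives $\bM_t-c\bI\preceq(\bP_t\bP_s^{-1})(\bM_s-c\bI)(\bP_t\bP_s^{-1})^\top$, and the right-hand side tends to zero. Taking traces, $\limsup\E\|\be_t\|^2\le pc$. As $c$ is arbitrary, (ii) follows.

Markov's inequality gives (iii) from (ii). Finally, $\be_t$ is distributed symmetrically about $\bb_t$, so $P(\|\be_t\|\ge\|\bb_t\|)\ge\tfrac12$. Hence (iii) implies (i), for any penalties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $\bv\in\cN$ and $\eta>0$. Identity (\ref{eq:id}) with $\ba=\bv$ gives
\[
\|\bb_t-\bv\|^2-\|\bb_{t-1}-\bv\|^2\le\tfrac12\bv^\top\bH_t\bv-2(\bb_t-\tfrac12\bv)^\top\bH_t(\bb_t-\tfrac12\bv)\le\tfrac12\bv^\top\bH_t\bv .
\]
Choose $s$ with $\sum_{t>s}\bv^\top\bH_t\bv\le2\eta^2$ and take $\bbeta_0=\bbeta+\bP_s^{-1}\bv$. Then $\bb_s=\bv$, so $\|\bb_t-\bv\|\le\eta$ for all $t\ge s$. As $\eta$ is arbitrary, (U) forces $\bv\in\cN_0$, and $\Xnew\bb_t\to\zero$ forces $\Xnew\bv=\zero$. Consistency implies $\bb_t\to\zero$, by the end of the previous proof, and so forces $\bv=\zero$.
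\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logit}]
Let $\be_t=\hb_t-\bbeta$. By the mean value theorem $\mu(\bX_t\hb_t)-\mu(\bX_t\bbeta)=\bW_t\bX_t\be_t$, where the diagonal matrix $\bW_t$ holds values of $\mu'>0$ at intermediate points. Equation (\ref{eq:logit}) becomes
\[
\be_{t-1}+\bz_t=\be_t+\tH_t\be_t, \qquad \tH_t=\lambda_t^{-1}\bX_t^\top\bW_t\bX_t, \qquad \bz_t=\lambda_t^{-1}\bX_t^\top[\bY_t-\mu(\bX_t\bbeta)].
\]
The $\tH_t$ are nonnegative combinations of finitely many matrices $\bx\bx^\top$. As shown below \textit{A2.design}, this gives $\|\tH_t\bv\|\le C_{\bv}\bv^\top\tH_t\bv$ for all $\bv$ and $t$.

The $\bz_t$ are independent and centered, and $\sum_t\E\|\bz_t\|^2<\infty$ by \textit{A3.logistic}. From $\|\be_t\|\le\|\be_{t-1}+\bz_t\|$ we get $\E\|\be_t\|^2\le\E\|\be_{t-1}\|^2+\E\|\bz_t\|^2$, so $\{\be_t\}$ is bounded in $L^2$. The partial sums of $\sum_t\bz_t$ and $\sum_t\be_{t-1}^\top\bz_t$ are then $L^2$-bounded martingales, and such martingales converge almost surely. Fix a sample path on which these two series and $\sum_t\|\bz_t\|^2$ converge. On this path, for every $\ba$,
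\[
D_t(\ba)=\|\be_t-\ba\|^2+\sum\nolimits_{\tau>t}\big[2(\be_{\tau-1}-\ba)^\top\bz_\tau+\|\bz_\tau\|^2\big]=\|\be_t-\ba\|^2+o(1)
\]
is well defined and satisfies the analogue of (\ref{eq:id}):
\[
D_{t-1}(\ba)-D_t(\ba)=\|\tH_t\be_t\|^2+2(\be_t-\ba)^\top\tH_t\be_t .
\]

The choice $\ba=\zero$ shows that $\|\be_t\|$ converges and that $\be_t-\be_{t-1}=\bz_t-\tH_t\be_t\to\zero$. Let $\bu$ be a limit point of $\{\be_t\}$, and put $C=C_{\bu}$, $\bw_t=\be_t-\bu$ and
\[
L_t=D_t(\tfrac12\bu)-\|\tfrac12\bu\|^2=\tfrac12\|\bw_t\|^2+o(1).
\]
Then $\liminf L_t=0$ and $\|\bw_t\|^2=2L_{t-1}+o(1)$, while (\ref{eq:key}) holds with $\tH_t$ for $\bH_t$. Choose $s$ such that $L_s\le(12C)^{-2}$ and $\|\bw_t\|^2\le2L_{t-1}+2(12C)^{-2}$ for all $t>s$. The induction in the proof of Theorem \ref{thm:bias} yields $\be_t\to\bu$ and $\sum_t\bu^\top\tH_t\bu<\infty$.

The rows and the $\hb_t$ are bounded along the path, so the diagonal entries of the $\bW_t$ stay away from zero. Hence $\bu\in\cN$. Finally, almost sure convergence and boundedness in $L^2$ imply convergence in mean.
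\end{proof}

\end{document}
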